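\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}_{\tau}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\hb}{\widehat{\boldsymbol{\beta}}}
\newcommand{\St}{\mathcal{S}_{\tau}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\done}{$\blacksquare$\par\medskip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf On the $\sqrt{n}$-Consistency of the\\ Central Quantile Subspace Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
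\maketitle

\noindent\textbf{Abstract:} The central quantile subspace collects the linear combinations of the predictors that determine a conditional quantile. Christou (2019a) estimates it by the least squares slope of local linear quantile fits, and the main theorem of that paper asserts $\sqrt n$-consistency. We show that the theorem is \textit{false as stated}, so it cannot be proved at full strength. One counterexample is smooth and compactly supported, and another has normal predictors and bandwidth $n^{-1/5}$. We then give a short, self-contained proof of a \textit{corrected theorem} for bounded predictors. It bounds the error in every dimension, and yields the $\sqrt n$ rate for explicit ranges of bandwidths when the central subspace has dimension one or two. The proof needs no Bahadur representation. It uses only convexity and the inequalities of Bernstein and Efron--Stein.

\section{Introduction}

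Quantile regression (QR) goes back to Koenker and Bassett (1978), and its local polynomial version has been analysed by Chaudhuri (1991), Yu and Jones (1998), and Guerre and Sabbah (2012). Local fits deteriorate quickly as predictors are added. This has motivated dimension reduction based on conditional quantiles, as in Kong and Xia (2014) and Luo et al.\ (2014).

Christou (2019a) proposed a particularly direct estimator of the $\tau$th central quantile subspace ($\tau$-CQS). Theorem 3.5 of that paper, which we cite in its arXiv version, asserts $\sqrt n$-consistency in a single index quantile regression (SIQR) model. Its Theorem 4.4 extends the assertion to a multi index (MIQR) model. The argument combines the Bahadur representation of Guerre and Sabbah (2012), a bound over a class of functions, and the convexity lemma of Pollard (1991). It reappears in Christou (2019b), and we know of no other. Its key step, Lemma B.2, claims that $n^{-1/2}\sum_i\widehat q_i(1,\X_i)$ is stochastically bounded, where $\widehat q_i$ are the fitted quantiles. That quantity is not centered and is generally of order $\sqrt n$. Once it is centered, bounding it is the whole problem.

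Averages of local quantile fits are usually studied through a Bahadur representation, as in Chaudhuri et al.\ (1997). Mammen et al.\ (2019) pointed out that this restricts the bandwidth severely, and computed moments of local constant fits by Edgeworth expansions instead. For related bias calculations in linear and panel QR, see Franguridi et al.\ (2020), Galvao et al.\ (2020), and Chiang and Wu (2026). We follow this literature in treating the mean and the fluctuation of an average separately.

Our route is to compare each fit with a \textit{slightly smoothed} fit that uses the true central subspace. One observation can move the smoothed fit only by the reciprocal of the local sample size, up to a constant. This single fact bounds both the mean and the variance of the average. Convolution smoothing of the check loss is taken from Fernandes et al.\ (2021) and He et al.\ (2023), although here it is only a device of proof. Replacing one observation is the stability method of Bousquet and Elisseeff (2002), and minimizers are located by convexity as in Hjort and Pollard (1993).

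Section 2 fixes the definitions. Section 3 states the corrected theorem, and Section 4 comments on the MIQR model. Section 5 gives the counterexamples, and Section 6 lists what we do not prove. The assumptions and the proof of the corrected theorem are in the Appendix.

\section{The $\tau$th Central Quantile Subspace}

Let $Y$ be a scalar response and $\X$ a $p\times1$ predictor with nonsingular covariance matrix $\Sigma$. The central subspace is the smallest subspace with a $p\times d$ basis matrix $\A$ such that $Y\indep\X\mid\A^\top\X$; see Li (1991). Fix $\tau\in(0,1)$ and let $Q_\tau(Y|\X)$ be the conditional $\tau$-quantile. The $\tau$-CQS, written $\St$, is the smallest subspace with a $p\times d_\tau$ basis matrix $\B$ such that
\begin{equation}\label{cqs}
Y\indep Q_\tau(Y|\X)\mid\B^\top\X .
\end{equation}
Both subspaces are assumed to exist, and the second lies in the first. We put $U=\A^\top\X$, write $\T$ for its support, and define $q$ by $Q_\tau(Y|\X)=q(U)$. Euclidean norms are written $|\cdot|$.

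\section{Estimation of the $\tau$-CQS for a SIQR Model}

\subsection{Population level}

The target is the least squares slope $\bbeta^*=\Sigma^{-1}\Cov\{\X,q(U)\}$. It belongs to $\St$ by the argument of Brillinger (1983) and Li and Duan (1989), as Christou (2019a) observed.

\begin{ass}\label{lin}
$E(\X|\B^\top\X)$ is an affine function of $\B^\top\X$.
\end{ass}

\begin{lemma}\label{pop}
Under Assumption \ref{lin}, $\Sigma^{-1}\Cov(\X,m)\in\St$ for every square integrable function $m$ of $\B^\top\X$. If Assumptions 1 and 3 of Appendix A also hold, then $q(U)$ is such a function, and so $\bbeta^*\in\St$.
\end{lemma}

\pf An affine conditional mean equals the best affine predictor, so
\begin{equation}\label{proj}
E(\X|\B^\top\X)-E\X=\Sigma\B(\B^\top\Sigma\B)^{-1}\B^\top(\X-E\X)\in\Sigma\St .
\end{equation}
Multiply by $m$ and take expectations. Next, let $F_B$ be the conditional distribution function of $Y$ given $\B^\top\X$, which is strictly increasing. By (\ref{cqs}), $\tau=\Pr\{Y\le q(U)\mid q(U),\B^\top\X\}=F_B\{q(U)\}$. Hence $q(U)=F_B^{-1}(\tau)$. \done

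\subsection{Sample level}

Let $(Y_i,\X_i)$, $i\le n$, be independent copies of $(Y,\X)$, and let $\widehat\A$ estimate $\A$. Take a kernel $K$, a bandwidth $h$, and $\rho_\tau(y)=y\{\tau-I(y<0)\}$. The fit $\widehat q_i$ is the intercept $a$ of any measurably chosen minimizer of
\begin{equation}\label{fit}
\sum_{k=1}^n\rho_\tau\{Y_k-a-b^\top\widehat\A^\top(\X_k-\X_i)\}\,K\{\widehat\A^\top(\X_k-\X_i)/h\}.
\end{equation}
With $\overline\X$ and $\widehat\Sigma$ the sample mean and covariance matrix, Christou's estimator is
\begin{equation}\label{ols}
\hb=\widehat\Sigma^{-1}\widehat{\mathbf c},\qquad
\widehat{\mathbf c}=\frac1n\sum_{i=1}^n(\X_i-\overline\X)\,\widehat q_i .
\end{equation}

Christou's Theorem 3.5 assumes $d_\tau=1$, Assumption \ref{lin}, Assumptions 1--5 of Appendix A, and $\sqrt n$-consistency of $\widehat\A$. It takes $\bbeta^*\ne0$ for granted and concludes that
\begin{equation}\label{claim}
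\text{the angle between $\hb$ and $\St$ is }O_p(n^{-1/2}).
\end{equation}
Section 5 shows that (\ref{claim}) needs a further restriction on the bandwidth and also one on the tails. We add Assumption 6, whose main content is that $\X$ is bounded, and we display the dependence on $h$. Let $s\in(0,2]$ be the order of smoothness of $q$, and put
\[
\lambda=\frac{\log n}{nh^d},\qquad\delta=h^s+\sqrt\lambda,\qquad
R_n=\frac1{\sqrt n}+\lambda+\frac{\delta}{\sqrt n\,h}.
\]

The bias is described by a population least squares fit. Let $z(v)=(1,v^\top)^\top$. Let $W(u)=f_U(u)f_{Y|U}\{q(u)|u\}$ on $\T$, and $W=0$ elsewhere. For $u\in\T$ define
\begin{equation}\label{gamma}
\gamma(u)=\arg\min_{\theta\in\mathbb R^{d+1}}\int K(v)W(u+hv)\{q(u+hv)-\theta^\top z(v)\}^2dv ,
\end{equation}
and let $q_h(u)$ be the intercept of $\gamma(u)$.

\begin{thm}\label{main}
Suppose that Assumption \ref{lin} and Assumptions 1--6 hold, and that $\widehat\A-\A=O_p(n^{-1/2})$.
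\begin{enumerate}
\item[(a)] For every $d_\tau$,
\[
\hb=\Sigma^{-1}\Cov\{\X,q_h(U)\}+O_p(R_n+h^{2s})=\bbeta^*+O_p(R_n+h^s).
\]
\item[(b)] If $d_\tau=1$, then $\dist(\hb,\St)=O_p(R_n+h^{s+\min(s,1)})$.
\item[(c)] If $d_\tau=d$, then $\dist(\hb,\St)=O_p(R_n)$.
\end{enumerate}
\end{thm}

\pf This is given in Appendix B. \done

\begin{cor}\label{rootn}
Suppose in addition that $d_\tau=1$, $\bbeta^*\ne0$ and $s\ge1$. Then (\ref{claim}) holds in each of the following cases:
\begin{enumerate}
\item[(i)] $d=1$ and $\log n=O(nh^3)$;
\item[(ii)] $d=2$, $\log n=O(\sqrt n\,h^2)$ and $h^{s+1}=O(n^{-1/2})$.
\end{enumerate}
\end{cor}

\pf In both cases $\lambda=O(n^{-1/2})$ and $\delta=O(h)$, so $R_n=O(n^{-1/2})$. By (a), $|\hb|\to|\bbeta^*|>0$ in probability. Now apply (c) in case (i) and (b) in case (ii). \done

For $s=2$, both cases include the usual bandwidths $h\asymp n^{-1/5}$ and $h\asymp n^{-1/(d+4)}$, so no undersmoothing is needed. Example 1 below shows that the resulting upper limit $h=O(n^{-1/6})$ in (ii) cannot be relaxed.

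\section{Estimation of the $\tau$-CQS for a MIQR Model}

Christou's Theorem 4.4 allows any $d_\tau\ge1$, and its algorithm returns $\hb$ when $d_\tau=1$. The examples of Section 5 therefore refute that theorem as well.

There is a separate obstacle when $d_\tau\ge2$. The algorithm then estimates $\bbeta_0=\bbeta^*$ and $\bbeta_j=E\{Q_\tau(Y|\bbeta_{j-1}^\top\X)\X\}$, and extracts $d_\tau$ leading eigenvectors of $\mathbf V\mathbf V^\top$, where $\mathbf V=(\bbeta_0,\dots,\bbeta_{p-1})$. Theorem \ref{main}(a) covers the starting vector, but the iteration may add nothing to it.

\begin{prop}
If $\X$ is spherically symmetric about the origin and the vectors $\bbeta_j$ exist, then $\mathbf V$ has rank at most one.
\end{prop}

\pf For every vector $\mathbf b$, symmetry gives $E(\X|\mathbf b^\top\X)\in\mathrm{span}(\mathbf b)$. Conditioning on $\bbeta_{j-1}^\top\X$ shows that $\bbeta_j$ is a multiple of $\bbeta_{j-1}$. \done

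Thus, for standardized elliptical predictors, $\mathbf V\mathbf V^\top$ does not identify a second direction.

\section{Counterexamples}

In both examples $\tau=1/2$, the error $e$ is standard normal and independent of $\X$, and $K(v)$ is proportional to $(4-|v|^2)_+$. The coordinates of $\X$ are independent and centered, and $\St$ is the first coordinate axis. Hence Assumption \ref{lin} holds. Also $\bbeta^*\ne0$, because the conditional median is strictly increasing in $X_1$.

\medskip
\noindent\textbf{Example 1 (the bandwidth):} Let $p\ge2$, and let $Z_1,\dots,Z_p$ be independent with density $2y/3$ on $[1,2]$, whose mean is $14/9$. Put
\[
X_j=Z_j-14/9,\qquad Y=Z_1^2+Z_1\cdots Z_p\,e .
\]
The gradients of the conditional scale span $\mathbb R^p$, so $d=p$, and we take $\A=I$. The densities are smooth and positive, and the scale lies in $[1,2^p]$. Assumptions 1--6 hold with $s=2$ for the bandwidths below.

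\begin{prop}\label{ex1}
Let $\widehat\A-\A=O_p(n^{-1/2})$, $h\to0$, $nh^6\to\infty$ and $nh^{d+3}/\log n\to\infty$. Then the angle between $\hb$ and $\St$, divided by $h^3$, converges in probability to a positive constant. In particular, (\ref{claim}) fails.
\end{prop}

One may take $h=n^{-1/7}$ for $d=2$, and the usual $h=n^{-1/(d+4)}$ for every $d\ge3$.

\medskip
\pf Here $R_n+h^4=o(h^3)$ and $\Sigma$ is a multiple of $I$. By Theorem \ref{main}(a), it suffices to show that $h^{-3}E\{X_2q_h(\X)\}$ has a positive limit.

The scale was chosen so that $W$ is constant on the cube $\T$. Let $\mu=\int v_1^2K(v)dv$. Then
\[
q_h(x)=q(x)+h^2\{\mu+\Delta(x)\},
\]
where $\Delta(x)$ is the intercept of the $K$-weighted affine least squares fit to $v_1^2-\mu$ on $\{v:x+hv\in\T\}$. It is bounded uniformly in $x$ and small $h$.

Let $ht_j$ be the distance from $x_j$ to the nearer end of $[-5/9,4/9]$. If every $t_j\ge2$, then $\Delta(x)=0$. If $t_j<2$ for exactly one $j$, then $\Delta(x)=\Delta_j(t_j)$, where $\Delta_j$ does not depend on $h$ and, by symmetry, is the same at both ends. Set $\Delta_j=0$ on $[2,\infty)$. Then $\Delta(\X)=\sum_j\Delta_j(t_j)$ outside an event of probability $O(h^2)$. Since $X_2$ is centered and independent of the other coordinates,
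\begin{align*}
E\{X_2q_h(\X)\}&=h^2E\{X_2\Delta_2(t_2)\}+O(h^4)\\
&=h^3\Big(-\frac59\cdot\frac23+\frac49\cdot\frac43\Big)\int_0^2\Delta_2(t)dt+O(h^4).
\end{align*}
The factor in parentheses is $2/9$. It remains to show that $\Delta_2(t)>0$ for $0<t<2$.

In the fit over $\{v_2>-t\}$, the regressors $v_j$ with $j\ne2$ drop out by symmetry. We may then replace $v_1^2-\mu$ by its conditional mean given $v_2=y$ under the density $K$. By scaling, the conditional mean of $v_1^2$ is $a(4-y^2)$ for some $a>0$. Averaging gives $\mu=a(4-\mu)$, so the function to be fitted is $a(\mu-y^2)$. With $k$ the marginal density of $v_2$, the normal equations give
\[
\Delta_2(t)=a\,\frac{\nu_2m_0-\nu_1m_1}{\nu_0\nu_2-\nu_1^2},\qquad
\nu_j=\int_{-t}^2y^jk(y)dy,\quad m_j=\int_{-t}^2y^j(\mu-y^2)k(y)dy .
\]
The denominator, $\nu_1$ and $\nu_2$ are positive. The function $P(t)=\int_t^2(y^2-\mu)k(y)dy$ vanishes at $0$ and $2$, and it first increases and then decreases. It is therefore positive on $(0,2)$. Since $k$ is even,
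\[
m_0=P(t)>0,\qquad m_1=\int_t^2yP'(y)dy=-tP(t)-\int_t^2P(y)dy<0 .
\]
Hence $\Delta_2(t)>0$. \done

\noindent\textbf{Example 2 (the tails):} Let
\[
\X\sim N(0,I_2),\qquad Y=X_1+\exp(X_1^4)\,e,\qquad\widehat\A=\A=(1,0)^\top,\qquad h=n^{-1/5}.
\]
Here $d=1$ and $q(u)=u$. Assumptions 1--5 hold. In particular, the conditional density is Lipschitz because $\sigma(u)=\exp(u^4)\ge1$ and $\sigma'/\sigma^2$ is bounded. Ties in (\ref{fit}) may be broken by any rule based on the pairs $(U_k,Y_k)$.

\begin{prop}
With probability tending to one, the angle between $\hb$ and $\St$ exceeds $n^{-1/3}$.
\end{prop}

\pf Put $\ell=\log n$. The following statements hold with probability tending to one. All $|\X_k|$ and $|e_k|$ are at most $\ell$, and at most $\sqrt n$ indices have $|U_i|>\sqrt\ell$. Comparing the minimum of (\ref{fit}) with its value at zero gives
\[
|\widehat q_i|\le2\sum_{k:\,|U_k-U_i|<2h}|Y_k|,
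\]
so $|\widehat q_i|\le\exp(2\ell^2)$ whenever $|U_i|\le\sqrt\ell$. The largest observation $U_j$ is asymptotic to $\sqrt{2\ell}$. Its distance from the next one, multiplied by $\sqrt{2\ell}$, has an exponential limit law, so that distance exceeds $2h$. Hence $\widehat q_j=Y_j$ and $|\widehat q_j|\ge\exp(3\ell^2)$.

Let $\Gamma^2=\sum_i\widehat q_i^{\,2}$. The Cauchy--Schwarz inequality now gives
\[
\sum_i|\widehat q_i|\le n\exp(2\ell^2)+n^{1/4}\Gamma\le2n^{1/4}\Gamma,
\qquad\text{so}\qquad|\widehat{\mathbf c}|\le4\ell n^{-3/4}\Gamma .
\]
Given all $(U_k,Y_k)$, the second coordinate $\widehat c_2$ is centered normal with variance $n^{-2}\{\Gamma^2-(\sum_i\widehat q_i)^2/n\}\ge\Gamma^2/(2n^2)$. Thus $|\widehat c_2|/|\widehat{\mathbf c}|\ge2n^{-1/3}$ with probability tending to one. Multiplication by $\widehat\Sigma^{-1}=I+O_p(n^{-1/2})$ changes the angle by only $O_p(n^{-1/2})$. \done

\section{Discussion}

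The $\sqrt n$-consistency asserted in Christou (2019a) does not hold under the stated assumptions. Theorem \ref{main} and Corollary \ref{rootn} replace it, for the same estimator. The examples show that the restrictions on the bandwidth and on the tails cannot simply be deleted. We do not claim that each part of Assumption 6, or the lower limits on $h$, is necessary.

For $d\ge3$, $d_\tau=1$ and $s=2$, the choice $h=(\log n/n)^{1/(d+3)}$ in Theorem \ref{main}(b) gives the rate $(\log n/n)^{3/(d+3)}$. We have not determined whether some other bandwidth attains $n^{-1/2}$ in this case. Data-driven bandwidths and the later iterates of the MIQR algorithm are also outside our theorem.

\appendix
\section{Notation and Assumptions}

\noindent\textbf{Notation:} A function has smoothness $s\in(0,1]$ if it is H\"older continuous of order $s$. It has smoothness $s\in(1,2]$ if its gradient is H\"older continuous of order $s-1$. Its Taylor polynomial means the one of degree $0$ or $1$, respectively. Below, $n$ is large, and $c,C$ are positive constants that may change from line to line. They do not depend on $n$ or on the point at which a fit is made.

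\medskip
\noindent\textbf{Assumptions} (1--5 restate those of Christou 2019a)
\begin{enumerate}
\item $|\X|^2$, $q(U)^2$ and $q(U)^2|\X|^2$ are integrable.
\item $U$ has a density $f_U$ that is positive and continuously differentiable on $\T$.
\item The conditional density $f_{Y|U}(y|u)$ is positive and Lipschitz on $\mathbb R\times\T$, and the conditional distribution function has a continuous derivative in $u$.
\item $K$ is a Lipschitz probability density on $\mathbb R^d$, bounded away from zero on the unit ball. Moreover, $h\to0$ and $\lambda\to0$.
\item $q$ has smoothness $s\in(0,2]$ on $\T$.
\item $\X$ is bounded and $\T$ is convex. Almost everywhere, $K(v)+|\nabla K(v)|\le C\exp(-|v|)$. The bandwidth is nonrandom and $nh^2\to\infty$.
\end{enumerate}
Guerre and Sabbah (2012), on whom the original argument relies, require compact support for both the predictors and the kernel. Assumption 6 also admits the Gaussian kernel. The condition $nh^2\to\infty$ follows from Assumption 4 when $d\ge2$.

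\section{Proof of Main Results}

We use two standard inequalities; see Boucheron et al.\ (2013, Chapters 2 and 3).
\begin{itemize}
\item \textit{Bernstein.} If $\varphi_1,\dots,\varphi_n$ are independent copies of $\varphi$ and $|\varphi|\le b$, then for $t>0$ we have $|\sum_k(\varphi_k-E\varphi)|\le(2ntE\varphi^2)^{1/2}+2bt$ with probability at least $1-2\exp(-t)$.
\item \textit{Efron--Stein.} Let $T$ be a square integrable function of independent observations, and let $T^{(k)}$ be its value after the $k$th is replaced by an independent copy. Then $E|T-ET|^2\le\frac12\sum_kE|T-T^{(k)}|^2$.
\end{itemize}

\subsection{Some Lemmas}

Put $N=nh^d$ and $\kappa=1/(\sqrt n\,h)$. Then $\kappa\to0$, $\delta\to0$, $1/N\le\lambda\le\delta^2$ and $R_n=o(\delta)$.

\begin{lemma}\label{bern}
Let $\varphi_\pi$ be functions of one observation, indexed by a subset of a fixed ball in $\mathbb R^m$. Suppose that $|\varphi_\pi|\le b$ and $|\varphi_\pi-\varphi_{\pi'}|\le n^a|\pi-\pi'|$. With probability at least $1-n^{-3}$, for all $\pi$,
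\[
\Big|\frac1N\sum_{k=1}^n\varphi_\pi(Y_k,\X_k)-h^{-d}E\varphi_\pi\Big|\le C\big\{(\lambda h^{-d}E\varphi_\pi^2)^{1/2}+\lambda\big\},
\]
where $C$ depends only on $a$, $b$, $m$ and the ball.
\end{lemma}

\pf Apply Bernstein's inequality with $t=C\log n$ at the polynomially many points of an $n^{-a-1}$-net. Moving to the nearest net point changes $\varphi_\pi$ by at most $1/n$. \done

\noindent\textbf{The kernel.} Let $G(v)=K(v)z(v)$ and $\omega(v)=\exp(-|v|/2)$. For $|v'-v|\le1$,
\[
K(v')|z(v')|^2\le C\omega(v),\qquad|G(v')-G(v)|\le C\omega(v)|v'-v| .
\]
For $u\in\T$ write $V=(U-u)/h$. Since $f_U$ is bounded, $h^{-d}E\{\omega(V)|z(V)|^j\}$ is bounded for each fixed $j$. We use these bounds without further comment.

\medskip
\noindent\textbf{The population fit.} Shrinking the convex body $\T$ towards $u$ shows that $\{v:|v|\le1,\ u+hv\in\T\}$ contains a ball of fixed radius. Therefore
\begin{equation}\label{gram}
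\int_{|v|\le1,\;u+hv\in\T}zz^\top dv\succeq cI,\qquad
H_u:=\int K(v)W(u+hv)\,zz^\top dv\succeq cI .
\end{equation}
The fit (\ref{gamma}) reproduces the Taylor polynomial of $q$ at $u$, and the Taylor remainder is at most $Ch^s|v|^s$. So $\gamma(u)$ is within $Ch^s$ of the coefficients of that polynomial in $v$. For $u+hv\in\T$ this gives
\begin{equation}\label{taylor}
|\gamma(u)^\top z(v)-q(u+hv)|\le Ch^s|z(v)|^2,\qquad|\text{slope of }\gamma(u)|\le C(h+h^s).
\end{equation}

\noindent\textbf{The smoothed score.} Let $\varepsilon=Y-q(U)$. Given $\X$, it has a distribution function $F(\cdot|U)$ with $F(0|U)=\tau$. Its density $f(\cdot|U)$ is uniformly Lipschitz, hence uniformly bounded. Let $\Lambda(y)=1/\{1+\exp(-y)\}$, and for $0<w\le1$ put
\[
F_w(t|U)=E[\Lambda\{(t-\varepsilon)/w\}\mid\X]=\int F(t-wy|U)\Lambda'(y)dy .
\]
The last expression shows that, with constants free of $w$,
\begin{equation}\label{Fw}
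0\le F_w'\le C,\qquad F_w'\ge c\ \text{ on }[-2,2],\qquad F_w(t|U)-\tau=f(0|U)t+O(t^2+w).
\end{equation}
For $x$ in the support of $\X$ and a matrix $M$ near $\A$, let $V_k^M=M^\top(\X_k-x)/h$ and $z_k^M=z(V_k^M)$. Define
\begin{align*}
\Psi^M(\theta)&=\frac1N\sum_kG(V_k^M)\big[\Lambda\{(\theta^\top z_k^M-Y_k)/w\}-\tau\big],\\
J^M(\theta)&=w\nabla\Psi^M(\theta)=\frac1N\sum_kK(V_k^M)\,z_k^M(z_k^M)^\top\Lambda'\{(\theta^\top z_k^M-Y_k)/w\}.
\end{align*}
When $M=\A$ we drop the superscript. These quantities then depend on $x$ only through $u=\A^\top x$, and we write $\Psi_u$ and $J_u$.

We take $w=C_0\lambda$, with the constant $C_0\ge1$ chosen in the next proof. For bounded $\theta$, the summands above are bounded independently of $w$. Since $h,w\ge1/n$, they are Lipschitz in $(x,M,\theta)$ with a constant at most a fixed power of $n$. Lemma \ref{bern} therefore applies to their entries.

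Write $t=\theta^\top z(V)-q(U)$, so that $\theta^\top z(V)-Y=t-\varepsilon$. By (\ref{taylor}), (\ref{Fw}) and the normal equations of (\ref{gamma}), for nonrandom $\theta$,
\begin{equation}\label{mean}
E\Psi_u(\theta)=H_u\{\theta-\gamma(u)\}+O(|\theta-\gamma(u)|^2+\delta^2).
\end{equation}

\begin{lemma}\label{good}
For suitable constants $C_0$, $c$ and $C$, the event $\Omega$ on which
\[
\frac1N\sum_k\omega(V_k)\le C,\qquad|\Psi_u\{\gamma(u)\}|\le C\delta,\qquad\nabla\Psi_u(\theta)\succeq cI
\]
for all $u\in\T$ and $|\theta-\gamma(u)|\le1$ has probability $1-O(n^{-3})$.
\end{lemma}

\pf If $|V|\le1$, then $|t|\le2$ by (\ref{taylor}). Thus (\ref{gram}) and (\ref{Fw}) give $EJ_u(\theta)\succeq cwI$. Also $E[\Lambda'\{(t-\varepsilon)/w\}|\X]=wF_w'(t|U)\le Cw$, so each entry $\varphi$ of a summand of $J_u$ satisfies $h^{-d}E\varphi^2\le Cw$. By Lemma \ref{bern},
\[
J_u(\theta)\succeq\{cw-C(\sqrt{\lambda w}+\lambda)\}I .
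\]
These constants do not depend on $C_0$, so a large $C_0$ gives the third bound. The first two follow directly from Lemma \ref{bern} and (\ref{mean}). \done

The map $\Psi_u$ is the gradient of a convex function. On $\Omega$, that function is strongly convex on the unit ball around $\gamma(u)$, with gradient $O(\delta)$ at the center. So $\Psi_u$ has a unique zero $\bar\theta(u)$ in this ball, and
\[
D(u):=\bar\theta(u)-\gamma(u)\qquad\text{satisfies}\qquad|D(u)|\le C_1\delta
\]
for a constant $C_1$. Outside $\Omega$ set $\bar\theta=\gamma$ and $D=0$. Both $\Omega$ and $D$ depend only on the pairs $(U_k,Y_k)$, and they do so symmetrically. Let $\bar q_i$ be the intercept of $\bar\theta(U_i)$.

\begin{lemma}\label{compare}
$\max_i|\widehat q_i-\bar q_i|=O_p(R_n)$.
\end{lemma}

\pf Fix $b>0$, on which constants may now depend. We work uniformly over $x$, $|M-\A|\le b/\sqrt n$ and $|\theta-\gamma(u)|\le(C_1+1)\delta$. Let $t^M=\theta^\top z(V^M)-q(U)$. Boundedness of $\X$ and (\ref{taylor}) give
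\[
|V^M-V|\le C\kappa,\qquad|t|\le C\delta|z(V)|^2,\qquad|t^M-t|\le C\kappa(h+\delta)\le CR_n .
\]
A summand of $\Psi^M-\Psi_u$ is
\[
\varphi=\{G(V^M)-G(V)\}\Big[\Lambda\Big(\frac{t-\varepsilon}w\Big)-\tau\Big]
+G(V^M)\Big[\Lambda\Big(\frac{t^M-\varepsilon}w\Big)-\Lambda\Big(\frac{t-\varepsilon}w\Big)\Big].
\]
Both square brackets are bounded by one. Given $\X$, the first has mean $O(|t|+w)$ by (\ref{Fw}), while the second has constant sign and mean $O(R_n)$. Hence $h^{-d}|E\varphi|\le CR_n$ and $h^{-d}E|\varphi|^2\le C(\kappa^2+R_n)$. A summand of $\tr J^M$ has first and second moments $O(h^dw)$. By Lemma \ref{bern}, with probability tending to one,
\begin{equation}\label{close}
|\Psi^M(\theta)-\Psi_u(\theta)|+\tr J^M(\theta)\le C\big(R_n+\kappa\sqrt\lambda+\sqrt{\lambda R_n}+\lambda\big)\le CR_n .
\end{equation}

Now consider the unsmoothed objective $L(\theta)=N^{-1}\sum_kK(V_k^M)\rho_\tau(Y_k-\theta^\top z_k^M)$. Replacing $\Lambda(y)$ by $I(y>0)$ in $\Psi^M$ produces a subgradient $g(\theta)$ of $L$. Since $|I(y>0)-\Lambda(y)|\le2\Lambda'(y)$ and $|z|\ge1$, we have $|g-\Psi^M|\le2\tr J^M$. By (\ref{close}), $|g(\theta)-\Psi_u(\theta)|\le C_2R_n$ for a constant $C_2$.

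Let $r=2C_2R_n/c$, with $c$ from Lemma \ref{good}. As $r=o(\delta)$, the sphere $|\theta-\bar\theta(u)|=r$ lies in the range of $\theta$ considered. On $\Omega$, every point of the sphere satisfies
\[
\{\theta-\bar\theta(u)\}^\top g(\theta)\ge cr^2-C_2R_nr>0 .
\]
By convexity, $L$ has no minimizer outside the sphere. For $M=\widehat\A$ and $x=\X_i$, minimizing $L$ is problem (\ref{fit}) with a rescaled slope, so $|\widehat q_i-\bar q_i|\le r$. Finally, $\limsup_n\Pr(|\widehat\A-\A|>b/\sqrt n)\to0$ as $b\to\infty$. \done

\begin{lemma}\label{average}
For every bounded measurable real function $\zeta$,
\[
T:=\frac1n\sum_i\zeta(\X_i)D(U_i)=O_p(n^{-1/2}+\delta^2).
\]
\end{lemma}

\pf A superscript $(k)$ indicates that observation $k$ has been replaced by an independent copy $(Y_k',\X_k')$. This changes one summand of $\Psi_u$. On $\Omega\cap\Omega^{(k)}$, strong convexity gives, for all $u\in\T$,
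\begin{equation}\label{stable}
|D(u)-D^{(k)}(u)|\le C|\Psi_u\{\bar\theta^{(k)}(u)\}|
\le\frac CN\Big\{\omega\Big(\frac{U_k-u}h\Big)+\omega\Big(\frac{U_k'-u}h\Big)\Big\}.
\end{equation}

\textit{Variance.} Sum (\ref{stable}) over $u=U_i$, $i\ne k$, and use the first bound of Lemma \ref{good} at $U_k$ and at $U_k'$. The term $i=k$ is bounded, so $|T-T^{(k)}|\le C/n$ on $\Omega\cap\Omega^{(k)}$. The complement has probability $O(n^{-3})$, and $T$ is bounded. The Efron--Stein inequality gives $E|T-ET|^2\le C/n$.

\textit{Mean.} Fix $u$ and write $\bar\theta=\bar\theta(u)$. We have $\Psi_u(\bar\theta)=0$ on $\Omega$, and $|\Psi_u|\le Ch^{-d}\le Cn$ always. By symmetry in the observations,
\begin{equation}\label{zero}
h^{-d}E\Big(G(V_1)\big[\Lambda\{(\bar\theta^\top z_1-Y_1)/w\}-\tau\big]\Big)=O(n^{-2}).
\end{equation}
Replace $\bar\theta$ by $\bar\theta^{(1)}$ on the left. Put $t_1=z_1^\top\bar\theta^{(1)}-q(U_1)$ and $a=C|z_1|/N$. By (\ref{stable}) and monotonicity, on $\Omega\cap\Omega^{(1)}$ the value of $\Lambda$ changes by at most
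\[
\Lambda\{(t_1+a-\varepsilon_1)/w\}-\Lambda\{(t_1-a-\varepsilon_1)/w\}.
\]
Given everything except $Y_1$, this nonnegative quantity has mean at most $Ca$, by (\ref{Fw}). The exceptional event contributes $O(n^{-2})$. So the replacement changes the left side of (\ref{zero}) by $O(1/N)$.

Now $\bar\theta^{(1)}$ is independent of observation 1 and has the same law as $\bar\theta$. By (\ref{mean}), the new left side equals $H_uED(u)+O(\delta^2)$. Hence $|ED(u)|\le C\delta^2$ uniformly in $u$, by (\ref{gram}). Using (\ref{stable}) and independence once more,
\[
ET=E\{\zeta(\X_1)D^{(1)}(U_1)\}+O(1/N)=O(\delta^2).
\]
Chebyshev's inequality completes the proof. \done

\subsection{Proof of Theorem \ref{main}}

\textbf{(a)} In (\ref{ols}), Lemma \ref{compare} replaces $\widehat q_i$ by $\bar q_i$. Lemma \ref{average}, applied to $\zeta=1$ and to the coordinates of $\X$, then replaces $\bar q_i$ by $q_h(U_i)$. The total error is $O_p(R_n+\delta^2)=O_p(R_n+h^{2s})$. What remains is a sample covariance of bounded independent pairs, so
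\[
\widehat{\mathbf c}=\Cov\{\X,q_h(U)\}+O_p(R_n+h^{2s}).
\]
Both assertions follow, because $\widehat\Sigma^{-1}=\Sigma^{-1}+O_p(n^{-1/2})$ and $|q_h-q|\le Ch^s$ by (\ref{taylor}).

\medskip
\noindent\textbf{(b)} Write $\B=\A a$ with $a\in\mathbb R^d$. By Lemma \ref{pop}, continuity of $q$ and convexity of $\T$, we have $q(u)=g(a^\top u)$ on $\T$ for some $g$. Restricting $q$ to a segment that joins a minimizer and a maximizer of $a^\top u$ shows that $g$ has smoothness $s$. Extend $g$ to $\mathbb R$ by its Taylor polynomials at the two endpoints. This extends $q$ to $\mathbb R^d$ with the same smoothness.

Let $\widetilde\gamma(u)$ be the fit (\ref{gamma}) with $W$ replaced by $1$ on all of $\mathbb R^d$. It depends on $u$ only through $a^\top u$. Its residual $r_u(v)=q(u+hv)-\widetilde\gamma(u)^\top z(v)$ satisfies $\int Gr_u\,dv=0$, and $|r_u(v)|\le Ch^s|z(v)|^2$ as in (\ref{taylor}). Hence
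\[
H_u\{\gamma(u)-\widetilde\gamma(u)\}=\int G(v)r_u(v)\{W(u+hv)-W(u)\}dv .
\]
The function $W$ is bounded, and it is H\"older of order $s'=\min(s,1)$ on $\T$. By convexity, $\{u\in\T:u+hv\notin\T\}$ has volume at most $Ch|v|$. Therefore $\int_\T|W(u+hv)-W(u)|du\le C(h|v|)^{s'}$, and
\[
E|\gamma(U)-\widetilde\gamma(U)|\le Ch^{s+s'}.
\]
The intercept of $\widetilde\gamma(U)$ is a bounded function of $\B^\top\X$. By Lemma \ref{pop}, $\Sigma^{-1}\Cov\{\X,q_h(U)\}$ is thus within $Ch^{s+s'}$ of $\St$. Since $h^{2s}\le h^{s+s'}$, part (a) gives the result.

\medskip
\noindent\textbf{(c)} Split $\X_i=E(\X_i|U_i)+\xi_i$, and condition on all pairs $(U_k,Y_k)$. The $\bar q_i$ are then fixed and bounded. The $\xi_i$ are independent and bounded, and they are centered because $Y\indep\X\mid U$. So the sample covariance of $\xi_i$ and $\bar q_i$ is $O_p(n^{-1/2})$. Since $\A$ and $\B$ span the same space, (\ref{proj}) shows that the sample covariance of $E(\X_i|U_i)$ and $\bar q_i$ is a bounded vector in $\Sigma\St$. By Lemma \ref{compare}, $\widehat{\mathbf c}$ is within $O_p(R_n)$ of that vector. Multiplying by $\widehat\Sigma^{-1}=\Sigma^{-1}+O_p(n^{-1/2})$ finishes the proof. \done

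\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Boucheron, S., Lugosi, G. and Massart, P. (2013). \textit{Concentration Inequalities}. Oxford University Press.

Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \textit{J. Mach. Learn. Res.} 2, 499--526.

Brillinger, D. R. (1983). A generalized linear model with ``Gaussian'' regressor variables. In \textit{A Festschrift for Erich L. Lehmann}, 97--114. Wadsworth.

Chaudhuri, P. (1991). Nonparametric estimates of regression quantiles and their local Bahadur representation. \textit{Ann. Statist.} 19, 760--777.

Chaudhuri, P., Doksum, K. and Samarov, A. (1997). On average derivative quantile regression. \textit{Ann. Statist.} 25, 715--744.

Chiang, H. D. and Wu, W. B. (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.

Christou, E. (2019a). Central quantile subspace. arXiv:1906.00694.

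Christou, E. (2019b). Transformed central quantile subspace. arXiv:1906.00696.

Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. \textit{J. Bus. Econom. Statist.} 39, 338--357.

Franguridi, G., Gafarov, B. and W\"uthrich, K. (2020). Bias correction for quantile regression estimators. arXiv:2011.03073.

Galvao, A. F., Gu, J. and Volgushev, S. (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. \textit{J. Econometrics} 218, 178--215.

Guerre, E. and Sabbah, C. (2012). Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function. \textit{Econometric Theory} 28, 87--129.

He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2023). Smoothed quantile regression with large-scale inference. \textit{J. Econometrics} 232, 367--388.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Preprint.

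Koenker, R. and Bassett, G. (1978). Regression quantiles. \textit{Econometrica} 46, 33--50.

Kong, E. and Xia, Y. (2014). An adaptive composite quantile approach to dimension reduction. \textit{Ann. Statist.} 42, 1657--1688.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \textit{J. Amer. Statist. Assoc.} 86, 316--327.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. \textit{Ann. Statist.} 17, 1009--1052.

Luo, W., Li, B. and Yin, X. (2014). On efficient dimension reduction with respect to a statistical functional of interest. \textit{Ann. Statist.} 42, 382--412.

Mammen, E., Van Keilegom, I. and Yu, K. (2019). Expansion for moments of regression quantiles with applications to nonparametric testing. \textit{Bernoulli} 25, 793--827.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. \textit{Econometric Theory} 7, 186--199.

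Yu, K. and Jones, M. C. (1998). Local linear quantile regression. \textit{J. Amer. Statist. Assoc.} 93, 228--237.

\endgroup
\end{document}
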